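\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Regret}{\mathrm{R}_T}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\mathrm{poly}}

\title{Two-Point Bandits on Any Action Set in Polynomial Time,\\ at $\sqrt d$ Times the I.I.D.\ Full-Information Regret}
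\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of combinatorial bandits with $d$ coordinates and actions of size $k$ is $\widetilde\Theta(k^{3/2}\sqrt{dT})$, and \citet*{chk} traced a factor $\sqrt k$ of it to noise that is correlated across coordinates.
We show that a learner who plays two actions per round can cancel such noise on every action set, in polynomial time, given only a linear optimization oracle.
Her regret is $\tO(k\sqrt{dT})$, which is optimal up to logarithmic factors.
More generally, for arbitrary action sets and symmetric loss sets, we prove that the adversarial two-point regret is at most $\tO(\sqrt d)$ times the full-information regret against \emph{i.i.d.}\ losses once $T\ge d^3$.
This benchmark can be polynomially smaller than its adversarial counterpart.
The proof combines an algorithmic form of the Sudakov--Fernique inequality with the recent solution of Bourgain's slicing problem.
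\end{abstract}

\section{Introduction}

We study bandit combinatorial optimization with \emph{two-point feedback}.
A learner is given a set of actions $S\subseteq\{0,1\}^d$, each having exactly $k$ ones, and an environment fixes hidden loss vectors $\ell_1,\ldots,\ell_T\in[0,1]^d$.
In round $t$ the learner commits to two actions $x_t,x_t'\in S$, is told the two numbers $\ell_t\cdot x_t$ and $\ell_t\cdot x_t'$, and pays their average.
Her expected regret is
\begin{equation}
\label{eq:regret}
\Regret=\E\left[\sum_{t=1}^T \ell_t\cdot\frac{x_t+x_t'}{2}\right]-\min_{x\in S}\sum_{t=1}^T\ell_t\cdot x~.
\end{equation}
In network routing, for example, she sends two packets at the same moment and measures their end-to-end delays.
The set $S$ is typically exponentially large, so we let her access it only through an oracle that optimizes a linear function over $S$, such as a shortest path or matching algorithm.

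With one action per round, \citet{cbl} conjectured that the optimal regret for routing is of order $k\sqrt{dT}$, and \citet{abl} conjectured the same for all $S$.
This is $\sqrt d$ times the full-information rate, in line with the earlier conjecture of \citet{dhk} that bandit feedback never costs more than a factor $\sqrt d$ in online linear optimization.
All three conjectures are false.
\citet{shamir15} refuted the last one, and \citet{chk} refuted the first two with a lower bound of $\widetilde\Omega(k^{3/2}\sqrt{dT})$.
Their environment adds one and the same Gaussian variable to every coordinate.
This raises the variance of the feedback from $k$ to $k^2$, and a learner who sees a single sum cannot remove it.

A second evaluation defeats that particular environment, since the shared variable drops out of $\ell_t\cdot(x_t-x_t')$.
But the environment may correlate the coordinates in other ways, and change the pattern in every round.
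On a convex domain the learner would answer by querying two nearby points in a random direction.
A combinatorial set offers no such freedom: it may be an error-correcting code, in which any two actions differ in $\Omega(k)$ places.
The learner needs pairs of actions whose differences are informative, carry little noise under every correlation pattern, and are cheap to play.
She also has to find them, although these requirements are quadratic in the actions and her oracle is linear.

Our main contribution is a polynomial-time algorithm that finds such pairs in every action set.
It attains regret $\tO(k\sqrt{dT})$, which is optimal for two-point feedback.
The algorithm is not specific to the hypercube.
In general its regret is $\tO(\kappa\sqrt{dT})$, where $\kappa$ is the largest Gaussian width of $S$ under a noise covariance that the environment can produce.
This is a quantity from statistical learning, and no sequential complexity measure enters.
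As a result, with two evaluations the conjecture of \citet{dhk} holds in a stronger form than the one proposed: the full-information learner used for comparison may be promised i.i.d.\ losses.

The idea is as follows.
We run exponential weights over the convex hull of $S$, and in each round we look for a distribution over pairs that has the prescribed mean and gives a loss estimate of low variance.
By duality, the only obstacle is a linear map $A$ under which all cheap pairs of actions are closer than they are in the metric of the noise.
A Gaussian comparison then says that the image of the cheap actions under $A$ is narrow, while the slicing theorem says that it is wide.
To turn this contradiction into an algorithm, we prove the comparison using only the \emph{edges} of the polytope $\conv S$, and show that an edge violating its hypothesis can be found by bisection along a random line.

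\subsection{Related work}

For one action per round, \citet{ito19a} removed the logarithmic factor from the lower bound of \citet{chk} and extended it to full permutations.
Efficient algorithms for general action sets were given by \citet{hk}, \citet{ito19b} and \citet{wei}, among others; \citet{maiti} treat paths and \citet{bcc} treat $m$-sets.
In the present normalization, all of these are subject to the worst-case lower bound of order $k^{3/2}\sqrt{dT}$.

Multi-point feedback was introduced by \citet{adx} for convex losses on convex domains, where \citet{duchi} and \citet{shamir17} obtained the optimal dependence on the dimension in the Euclidean and $\ell_1$ geometries.
These methods query small perturbations of a fractional point, which are not legal actions here.
Outside the convex setting, \citet{eg} study contextual problems with Lipschitz losses, and \citet{zuo} couples two actions with prescribed marginals in a problem with ordered experts.
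\citet{gouverneur} use pairs of actions in a chaining analysis of Bayesian regret under a continuity assumption on the rewards.
We know of no earlier polynomial-time method with regret $\tO(k\sqrt{dT})$ on general combinatorial sets, and of no earlier general two-point bound in terms of i.i.d.\ complexity.

Several of our tools are borrowed.
Exponential weights over a convex body is analyzed as in \citet{be}.
Gaussian widths were used to design experiments for stochastic linear bandits by \citet{ksjkj} and \citet{wkj}.
Integration by parts is a standard route to the Sudakov--Fernique inequality \citep[see][]{chatterjee}, and our edge formula is a variant of the classical expression of the mean width of a polytope as a sum over its edges.
The coupling in Lemma~\ref{lem:coupling} is the one used by \citet{talagrand}, and our use of the ellipsoid method follows \citet{pr}.
The lower bound adapts the arguments of \citet{abl} and \citet{chk}.

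\section{Main results}

Throughout, the environment is oblivious, $d\ge2$, and $C$ denotes a universal constant.
We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_Q=\sqrt{u^\top Qu}$.
The Gaussian width of a compact set $S\subset\reals^d$ under a covariance $Q\succeq0$ is
\[
\omega(S,Q)=\E\max_{x\in S}\xi\cdot x~,\qquad \xi\sim\N(0,Q)~.
\]
We describe the environment by a closed convex set $\cC$ of matrices that contains $\ell_t\ell_t^\top$ for all $t$.
We call $\cC$ \emph{admissible} if
\[
\{Q:0\preceq Q\preceq I\}\subseteq\cC\subseteq\{Q\succeq0:\tr Q\le d\}~.
\]
This is only a choice of coordinates, as Section~\ref{sec:price} shows.
Running times count oracle calls, arithmetic operations on reals, and draws of uniform or Gaussian variables.

\begin{theorem}[general action sets]
\label{thm:main}
Let $S\subset\reals^d$ be finite, let $\cC$ be admissible, and let $\kappa\ge\max_{Q\in\cC}\omega(S,Q)$ be given.
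For $T\ge d^3$ there is a two-point learner with
\[
\Regret\le C\kappa\sqrt{dT}\,\log T
\]
on every sequence satisfying $\ell_t\ell_t^\top\in\cC$ for all $t$.
If $S$ consists of integer vectors with $b$-bit entries, then the learner runs in time $\poly(d,b,T)$, given a linear optimization oracle for $S$ and a separation oracle for $\cC$.
\end{theorem}

The learner uses only the difference of the two losses she observes.
For combinatorial bandits the set $\cC$ is explicit, and we obtain the optimal rate.

\begin{theorem}[combinatorial bandits]
\label{thm:comb}
Let $S\subseteq\{0,1\}^d$ consist of vectors with $k$ ones, let the losses lie in $[0,1]^d$, and let $T\ge4k^2d$.
Given a linear optimization oracle for $S$, a two-point learner can guarantee
\[
\Regret\le Ck\sqrt{dT\log d}\,\log T
\]
in time $\poly(d,T)$.
Conversely, if $d/k\ge2$ is an integer, there is such a set $S$ on which every two-point learner has worst-case regret $\Omega(k\sqrt{dT/\log T})$.
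\end{theorem}

The upper bound covers paths in layered graphs, bases of matroids, common bases of two matroids, and perfect matchings in general graphs.
For permutations of $n$ items it is $\tO(n^2\sqrt T)$, whereas one evaluation forces $\Omega(n^{5/2}\sqrt T)$ \citep{ito19a}.

Our last theorem concerns arbitrary compact sets $S$ of actions and $\cL=-\cL$ of losses, with no claim about running time.
Let $\Regret^{\mathrm{two}}$ be the minimax two-point regret over all sequences in $\cL$.
Let $\Regret^{\mathrm{iid}}$ be the minimax expected regret, relative to the best action in hindsight, when the learner sees all of $\ell_t$ after each round and the losses are i.i.d.\ from a distribution on $\cL$.
Put
\[
\cQ=\conv\{\ell\ell^\top:\ell\in\cL\}~,\qquad \kappa(S,\cL)=\max_{Q\in\cQ}\omega(S,Q)~.
\]

\begin{theorem}[price of two-point information]
\label{thm:price}
For all compact $S,\cL\subset\reals^d$ with $\cL=-\cL$, and all $T\ge d^3$,
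\[
\Regret^{\mathrm{two}}\le C\kappa(S,\cL)\sqrt{dT}\,\log T
\qquad\text{and}\qquad
\kappa(S,\cL)\sqrt T\le C\sqrt{\log d}\;\Regret^{\mathrm{iid}}~.
\]
In particular, $\Regret^{\mathrm{two}}=\tO(\sqrt d)\cdot\Regret^{\mathrm{iid}}$.
\end{theorem}

By Theorem~\ref{thm:comb}, the factor $\sqrt d$ cannot be improved in general.
The bound is also stronger than a comparison with the adversarial full-information regret, by a polynomial factor on some problems.

\begin{proposition}
\label{prop:gap}
For infinitely many $d$ there are finite $S,\cL\subset\reals^d$ with $\cL=-\cL$ and $\kappa(S,\cL)\le2$, whose adversarial full-information regret is $\Omega(d^{1/8}\sqrt T)$ for all $T\ge d$.
\end{proposition}

\section{Proofs}

\subsection{Main result}
\label{sec:main}

We prove Theorem~\ref{thm:main}, starting with some normalizations.
Let $K=\conv S$, and assume that $|S|\ge2$.
We take $K$ to be full-dimensional.
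Otherwise we work in its affine hull and restrict the losses and quadratic forms to the span of $S-S$; the proof uses $d$ only as an upper bound on dimensions and traces.
We rescale $S$ so that $\kappa=1$.
Since $\omega(S,Q)\ge\omega(\{x,x'\},Q)=\|x-x'\|_Q/\sqrt{2\pi}$ for $x,x'\in S$, we have
\begin{equation}
\label{eq:diam}
\|u\|_Q\le3\quad\text{and}\quad|\ell_t\cdot u|\le3\qquad\text{for all }u\in K-K,\ Q\in\cC~.
\end{equation}

Let $r\ge2$ be such that $(\ell_t\cdot u)^2\le r\|u\|^2$ for all $t$ and all $u\in S-S$.
We prove the theorem under the assumption $T\ge r^2d$.
This suffices, because $\|\ell_t\|^2\le d$ allows $r=d$.
Set
\[
\epsilon=\sqrt{\frac dT}\,\log T~,\qquad
\lambda=1+3\sqrt{2\log T}~,\qquad
\beta=\frac{5\lambda}{c_0}~,\qquad
\eta=\frac1{12\beta}\sqrt{\frac{d\log T}{T}}~,
\]
where $c_0\in(0,1]$ is the universal constant of Lemma~\ref{lem:coupling} below.
As $T\ge8$, we have $\lambda\ge7$ and $\epsilon\ge4/T$.
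We may assume $\epsilon\le1$, since otherwise the theorem follows from $\Regret\le3T$.

Statements about running time refer to the integer case, and $\poly$ stands for a polynomial in $d,b,T$.
In that case we may assume that $\kappa\le d2^b$ before rescaling, so that $K$ contains a ball of radius $2^{-\poly}$.
The optimization oracle yields the affine hull of $K$ and a separation oracle for $K$ \citep{gls}.

A \emph{design} is a finitely supported distribution over triples $(x,x',w)\in S\times S\times\reals^d$.
The pair $(x,x')$ is played, and $w$ is used to form the loss estimate.
For a design we write
\[
u=x-x'~,\qquad G=\E[wu^\top]~,\qquad m=\E\Big[\frac{x+x'}2\Big]~.
\]
The following lemma is the core of the paper. We prove it in Section~\ref{sec:design}.

\begin{lemma}
\label{lem:design}
Let $p$ be a log-concave density on $K$ with mean $\mu$ and covariance $\Sigma$, and suppose that
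\begin{equation}
\label{eq:approx}
\hmu\in K~,\qquad \mu-\hmu\in\epsilon(K-K)~,\qquad \tfrac12\Sigma\preceq\hS\preceq2\Sigma~.
\end{equation}
There is a design such that, for every $\ell$ with $\ell\ell^\top\in\cC$,
\begin{enumerate}[label=(\alph*),nosep]
\item $\|G\hS^{-1/2}-I\|_F\le1/2$;
\item $\E[\|w\|^2(\ell\cdot u)^2]\le3\beta^2$;
\item $\ell\cdot(m-\mu)\le7\epsilon$;
\item $\|w\|^2\|u\|^2\le4\beta^2/\epsilon$ with probability one.
\end{enumerate}
If $\hS\succeq2^{-\poly}I$, such a design can be computed from $\hmu,\hS$ in polynomial time with probability at least $1-T^{-2}$.
\end{lemma}

\paragraph{The algorithm.}
Start with $\theta_1=0$. In round $t$:
\begin{enumerate}[nosep]
\item Let $p_t$ be the density proportional to $e^{\theta_t\cdot y}$ on $K$, with mean $\mu_t$ and covariance $\Sigma_t$. Compute estimates $\hmu_t,\hS_t$ satisfying \eqref{eq:approx}.
\item Compute a design as in Lemma~\ref{lem:design}, with matrix $G_t$. Draw $(x_t,x_t',w_t)$ from it, play $x_t$ and $x_t'$, and let $u_t=x_t-x_t'$.
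\item Set $\hl_t=(\ell_t\cdot u_t)\,G_t^{-1}w_t$ and $\theta_{t+1}=\theta_t-\eta\hl_t$.
\end{enumerate}

\paragraph{Regret.}
Assume for now that the computations in steps 1 and 2 always succeed.
Given the past and the current design, $\hl_t$ has mean $G_t^{-1}G_t\ell_t=\ell_t$.
By (a), the matrix $\hS_t^{1/2}G_t^{-1}$ has operator norm at most $2$, so
\[
\|\hl_t\|_{\Sigma_t}^2\le2\|\hl_t\|_{\hS_t}^2\le8\|w_t\|^2(\ell_t\cdot u_t)^2~.
\]
Properties (b) and (d) now give
\begin{equation}
\label{eq:local}
\E\|\hl_t\|_{\Sigma_t}^2\le24\beta^2
\qquad\text{and}\qquad
\eta^2\|\hl_t\|_{\Sigma_t}^2\le\frac{32\eta^2\beta^2r}{\epsilon}=\frac{2r}9\sqrt{\frac dT}\le\frac14~.
\end{equation}

The function $f(\theta)=\log\int_Ke^{\theta\cdot y}dy$ has gradient $\mu_t$ and Hessian $\Sigma_t$ at $\theta_t$, and it is self-concordant \citep{be}.
Each step has local norm at most $1/2$ by \eqref{eq:local}, so the standard inequalities for self-concordant functions \citep[Section~4.1]{nesterov} yield
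\begin{equation}
\label{eq:sc}
f(\theta_{t+1})\le f(\theta_t)-\eta\,\hl_t\cdot\mu_t+\eta^2\|\hl_t\|_{\Sigma_t}^2~,
\qquad
\Sigma_{t+1}\succeq\tfrac14\Sigma_t~.
\end{equation}
Let $x^\star$ be the best action, and let $y^\star$ be the centroid of $(1-1/T)x^\star+K/T\subseteq K$.
Restricting the integral to this set and applying Jensen's inequality gives
$f(\theta_{T+1})-f(0)\ge\theta_{T+1}\cdot y^\star-d\log T$.
Summing \eqref{eq:sc} over $t$ and taking expectations, we get
\[
\E\sum_{t=1}^T\ell_t\cdot(\mu_t-y^\star)\le\frac{d\log T}\eta+24\eta\beta^2T=14\beta\sqrt{dT\log T}~.
\]
Replacing $y^\star$ by $x^\star$ costs at most $3$ by \eqref{eq:diam}, and replacing $\mu_t$ by the average of the two actions costs at most $7\epsilon$ per round by (c).
Hence
\[
\Regret\le14\beta\sqrt{dT\log T}+7\epsilon T+3=O\big(\sqrt{dT}\,\log T\big)~.
\]

\paragraph{Running time.}
By \eqref{eq:sc} we have $\Sigma_t\succeq4^{-T}\Sigma_1\succeq2^{-\poly}I$, so step 2 takes polynomial time.
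With \eqref{eq:local}, this also gives $\|\theta_t\|\le2^{\poly}$.
We can therefore sample from $p_t$ in polynomial time, to any inverse polynomial accuracy in total variation \citep{lv}.
The empirical mean and covariance of polynomially many samples satisfy \eqref{eq:approx} with probability at least $1-T^{-2}$.
For the mean, note that $\|\mu_t-\hmu_t\|_{\Sigma_t^{-1}}\le\epsilon$ is enough, because the standard deviation of a linear function is at most its range on $K$.

We cut off any computation that exceeds its time bound, and play arbitrarily from then on.
The resulting learner can be coupled with one that never fails so that the two agree with probability at least $1-2/T$.
Failures thus add $O(1)$ to the regret, which proves Theorem~\ref{thm:main}. \qed

\subsection{Constructing the design}
\label{sec:design}

We need two lemmas, whose proofs are in Section~\ref{sec:additional}.
The first says that a log-concave vector can be strongly correlated with a Gaussian one.
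Here $\|\cdot\|_*$ denotes the sum of the singular values.

\begin{lemma}
\label{lem:coupling}
There is a universal $c_0\in(0,1]$ with the following property.
If $Y$ has a log-concave density on $K$ with covariance $\Sigma$, and $A$ is a square matrix, then $Y$ can be coupled with $g\sim\N(0,I)$ so that
$\E[g\cdot AY]\ge c_0\|A\Sigma^{1/2}\|_*$.
\end{lemma}

The second is our algorithmic comparison inequality.
When $c\equiv0$, its existence statement follows from the Sudakov--Fernique inequality: if $AS$ is wider than $Q^{1/2}S$, then some pair of actions is farther apart under $A$ than under $Q^{1/2}$.
The function $c$ will measure how costly an action is to play.

\begin{lemma}
\label{lem:pair}
Let $Q\in\cC$ satisfy $Q\succeq I/2$, and let $c:K\to[0,1/\epsilon]$ be affine and vanish at some $x_0\in S$.
Let $A$ be a square matrix.
Suppose that some random $Y\in K$, coupled with $g\sim\N(0,I)$, satisfies $\E c(Y)\le1$ and $\E[g\cdot AY]\ge3\lambda$.
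Then there are distinct $x,x'\in S$ with
\begin{equation}
\label{eq:good}
\|A(x-x')\|^2\ge\Big(1+\frac{c(x)+c(x')}2\Big)\|x-x'\|_Q^2~.
\end{equation}
Given $A$, $Q$ and $c$, such a pair can be found in time $\poly\cdot\log(2/\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
For a design $\pi$ and a vector $z\in K-K$, define an affine function of the dual variables $(Q,B,v)\in\cC\times\reals^{d\times d}\times\reals^d$ by
\[
\Lambda_{\pi,z}(Q,B,v)=\E\big[\|w\|^2\|u\|_Q^2\big]+\big\langle B,\,I-G\hS^{-1/2}\big\rangle+v\cdot(m-\hmu-\epsilon z)~.
\]
This expression is also affine in $(\pi,z)$, where designs are combined by mixing.

\emph{Step 1: a response to each dual point.}
Given $(Q,B,v)$, we construct $z$ and a design $\pi$ that satisfies (d) and has $\Lambda_{\pi,z}(Q,B,v)\le2\beta^2$.
Let $x_0$ and $x_1$ minimize and maximize $v\cdot x$ over $S$, let $z=x_1-x_0$, and put
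\[
c(x)=\frac{v\cdot(x-x_0)}{v\cdot(\hmu+\epsilon z-x_0)}~,
\]
with $c\equiv0$ if $v=0$.
By \eqref{eq:approx}, $c$ maps $K$ to $[0,1/\epsilon]$ and $c(\mu)\le1$.
The third term of $\Lambda_{\pi,z}$ is nonpositive whenever $c(m)\le1$.
If $\tr B\le0$, the point mass at $(x_0,x_0,0)$ is therefore a valid response.

Otherwise, set
\[
A=\frac{\beta}{\tr B}\,B\hS^{-1/2}~,\qquad Q'=\frac{Q+I}2\in\cC~.
\]
Since $A\Sigma A^\top\succeq\frac12A\hS A^\top$ and $\|B\|_*\ge\tr B$, we have $\|A\Sigma^{1/2}\|_*\ge\beta/\sqrt2\ge3\lambda/c_0$.
By Lemma~\ref{lem:coupling}, the hypothesis of Lemma~\ref{lem:pair} holds with $Y\sim p$.
We obtain $x\ne x'$ such that, with $u=x-x'$, $\bar c=(c(x)+c(x'))/2$ and $q=1/(1+\bar c)$,
\[
\|u\|_{Q'}^2\le q\|Au\|^2~.
\]
Let $\pi$ put mass $1-q$ on $(x_0,x_0,0)$ and mass $q$ on $(x,x',w)$, where
\[
w=\frac\beta q\cdot\frac{Au}{\|Au\|^2}~.
\]
We check the three terms of $\Lambda_{\pi,z}$.
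We have $q\|w\|^2\|u\|_{Q'}^2\le\beta^2$ and $Q\preceq2Q'$, so the first is at most $2\beta^2$.
The second vanishes, since $\langle B,G\hS^{-1/2}\rangle=q\,(\tr B/\beta)\,w\cdot Au=\tr B$.
The third is nonpositive, since $c(m)=q\bar c\le1$.
Finally, $I\preceq2Q'$ and $1/q\le2/\epsilon$ give (d).

\emph{Step 2: mixing the responses.}
Consider the convex body
\[
\cD=\cC\times\{B:\|B\|_F\le6\beta^2\}\times\{v:\|v\|\le3\beta^2\sqrt d/\epsilon\}~.
\]
Run the ellipsoid method, starting from a ball that contains $\cD$.
If the current center is outside $\cD$, cut with a separating hyperplane.
If it is inside, compute its response $\Lambda_j$ by Step 1 and keep the region $\{\Lambda_j>2\beta^2\}$, which excludes the center.
Every ellipsoid contains the set $\cD'=\{y\in\cD:\min_j\Lambda_j(y)>2\beta^2\}$, and the volumes decrease geometrically.

By (d) and \eqref{eq:diam}, all responses are bounded in absolute value on $\cD$ by a number $M$ that is polynomial in $d$, $T$ and $\|\hS^{-1}\|_F$.
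If some $y\in\cD$ had $\min_j\Lambda_j(y)\ge\frac52\beta^2$, then $\cD'$ would contain the copy of $\cD$ shrunk about $y$ by the factor $\beta^2/(5M)$.
After a number of steps polynomial in $d$ and $\log M$, the ellipsoid is too small for that.
At this point the minimax theorem provides a mixture $(\pi,z)$ of the responses with $\max_{\cD}\Lambda_{\pi,z}\le\frac52\beta^2$.
Convex minimization over the mixing weights finds one with $\max_{\cD}\Lambda_{\pi,z}\le3\beta^2$ \citep{gls}.
Written out, this says that
\[
\max_{Q\in\cC}\E\big[\|w\|^2\|u\|_Q^2\big]+6\beta^2\|I-G\hS^{-1/2}\|_F+\frac{3\beta^2\sqrt d}{\epsilon}\,\|m-\hmu-\epsilon z\|\le3\beta^2~.
\]
All three terms are nonnegative.
The first gives (b) and the second gives (a).
The third, together with $\|\ell\|\le\sqrt d$, \eqref{eq:diam} and \eqref{eq:approx}, gives
\[
\ell\cdot(m-\mu)=\ell\cdot(m-\hmu-\epsilon z)+\epsilon\,\ell\cdot z+\ell\cdot(\hmu-\mu)\le\epsilon+3\epsilon+3\epsilon~,
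\]
which is (c).
Property (d) is preserved by mixing.
When $\hS\succeq2^{-\poly}I$ there are polynomially many calls to Lemma~\ref{lem:pair}, and we choose $\delta$ so that all succeed with probability at least $1-T^{-2}$.
\end{proof}

\subsection{Combinatorial bandits}

To prove the upper bound of Theorem~\ref{thm:comb}, take
\[
\cC=\{Q\succeq0:Q(i,i)\le1\text{ for all }i\}~.
\]
This set is admissible and contains $\ell\ell^\top$ for every $\ell\in[-1,1]^d$.
Separation amounts to checking the diagonal and positive semidefiniteness.
For $Q\in\cC$,
\[
\omega(S,Q)\le k\,\E\max_i\xi(i)\le k\sqrt{2\log d}~.
\]
A vector $u\in S-S$ has at most $2k$ nonzero entries, so $(\ell\cdot u)^2\le2k\|u\|^2$.
We may thus apply the argument of Section~\ref{sec:main} with $\kappa=k\sqrt{2\log d}$ and $r=2k$.
The lower bound is proved in Section~\ref{sec:lower}. \qed

\subsection{The price of two-point information}
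\label{sec:price}

We prove Theorem~\ref{thm:price}.
Write $\kappa=\kappa(S,\cL)$.
If $\kappa=0$, all actions have equal losses, so assume $\kappa>0$.

For the first inequality, project $S$ onto the span of $\cL$ and work in that span.
A change of variables $\ell\mapsto P\ell$, $x\mapsto P^{-\top}x$ preserves the losses and $\kappa$, so we may assume that $I$ maximizes the determinant over $\cQ$.
First-order optimality gives $\tr Q\le\tr I\le d$ for all $Q\in\cQ$.
Hence
\[
\cC=\{Q:0\preceq Q\preceq Q'\text{ for some }Q'\in\cQ\}
\]
is admissible.
By Jensen's inequality $\omega(S,\cdot)$ is monotone, so it is at most $\kappa$ on $\cC$.
Now apply Theorem~\ref{thm:main} to a finite subset of $S$ that approximates the loss of every action to within $\kappa/T$, uniformly over $\cL$.

For the second inequality, use Carath\'eodory's theorem to write a covariance attaining $\kappa$ as $\sum_{i=1}^n\alpha_ia_ia_i^\top$, where $a_i\in\cL$, $n\le d^2$, and $\alpha$ is a probability vector.
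Let each loss be $\pm a_i$, with a uniform sign and with $i$ drawn with probability $\alpha_i'=(\alpha_i+1/n)/2$.
Every learner has expected loss zero.
Let $W_i$ be the signed number of occurrences of $a_i$, and let $h(\theta)=\max_{x\in S}\theta\cdot x$.
By symmetry, $\Regret^{\mathrm{iid}}\ge\E h(\sum_iW_ia_i)$.

Since $\alpha_i'T\ge1/2$, we have $\E W_i^2=\alpha_i'T$ and $\E W_i^4\le5(\alpha_i'T)^2$.
H\"older's inequality gives $\E|W_i|\ge\sqrt{\alpha_iT/10}$.
For independent uniform signs $s_i$, the function $H(y)=\E h(\sum_is_iy_ia_i)$ is convex, positively homogeneous and even in each coordinate, and so is nondecreasing in each $|y_i|$.
The law of $W$ is invariant under coordinate sign changes. Therefore
\[
\Regret^{\mathrm{iid}}\ge\E H(|W_1|,\ldots,|W_n|)\ge\sqrt{T/10}\;H(\sqrt{\alpha_1},\ldots,\sqrt{\alpha_n})~.
\]
For independent standard Gaussians $g_i$, on the other hand,
\[
\kappa=\E H(|g_1|\sqrt{\alpha_1},\ldots,|g_n|\sqrt{\alpha_n})\le\sqrt{2\log(2n)}\;H(\sqrt{\alpha_1},\ldots,\sqrt{\alpha_n})~.
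\]
The two displays complete the proof. \qed

\section{Additional proofs}
\label{sec:additional}

\subsection{Proof of Lemma~\ref{lem:coupling}}

We use the slicing theorem of \citet{kl}, which builds on \citet{guan}, in its equivalent form for log-concave densities \citep{ball}.
It states that there is a universal $C_0\ge1$ such that, for every $j$, a log-concave density on $\reals^j$ with identity covariance is bounded by $C_0^j$.
The differential entropy $\mathrm{Ent}$ of such a density is thus at least $-j\log C_0$.

\begin{proof}
Take a singular value decomposition $A\Sigma^{1/2}=UDV^\top$, with singular values $\sigma_1\ge\cdots\ge\sigma_d$, and let $Z=V^\top\Sigma^{-1/2}(Y-\E Y)$.
This vector has identity covariance, and its marginal and conditional densities are log-concave.
Let $F_i$ be the conditional distribution function of $Z_i$ given $Z_{<i}$, let $\Phi$ be the standard normal distribution function, and put $g_i'=\Phi^{-1}(F_i(Z_i))$.
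The $g_i'$ are independent standard Gaussians.
With $g=Ug'$,
\[
\E[g\cdot AY]=\sum_i\sigma_i\tau_i~,\qquad\text{where }\tau_i=\E[g_i'Z_i]~.
\]

Given $Z_{<i}$, we have $Z_i=\psi(g_i')$ for the increasing, continuously differentiable map $\psi=F_i^{-1}\circ\Phi$.
Gaussian integration by parts, Jensen's inequality and the change of variables formula give
\[
\tau_i=\E\psi'(g_i')\ge\exp\big(\E\log\psi'(g_i')\big)=\frac{\exp(\mathrm{Ent}(Z_i\mid Z_{<i}))}{\sqrt{2\pi e}}~.
\]
By the AM--GM inequality, the chain rule for entropy and the slicing theorem, for every $j$,
\[
\sum_{i\le j}\tau_i\ge\frac{j\exp(\mathrm{Ent}(Z_1,\ldots,Z_j)/j)}{\sqrt{2\pi e}}\ge c_0j~,\qquad c_0=\frac1{C_0\sqrt{2\pi e}}~.
\]
Summing by parts, with $\sigma_{d+1}=0$,
\[
\sum_i\sigma_i\tau_i=\sum_j(\sigma_j-\sigma_{j+1})\sum_{i\le j}\tau_i\ge c_0\sum_jj(\sigma_j-\sigma_{j+1})=c_0\sum_i\sigma_i~.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}

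\begin{proof}
Translate so that $x_0=0$, which affects neither the hypotheses nor the conclusion.
Then $c(x)=\gamma\cdot x$ for some vector $\gamma$, and $\|x\|_Q\le3$ on $K$.
Call a pair \emph{good} if it satisfies \eqref{eq:good}.
Let $x(\theta)$ be the oracle's maximizer of $\theta\cdot x$ over $S$.
We query it at the random point
\[
\theta=A^\top g+\xi-\tau\gamma~,
\]
where $\xi\sim\N(0,Q)$, $\tau$ is uniform on $[\lambda,2\lambda]$, and $(g,Y)$, $\xi$, $\tau$ are independent.
The density $\rho$ of $\theta$ is a mixture of Gaussians with the common covariance $\Gamma=A^\top A+Q\succ0$.
Almost surely, $X=x(\theta)$ is a vertex of $K$.

\emph{Step 1: integration by parts along edges.}
For an edge $e=\{x,x'\}$ of $K$, write $u_e=x-x'$ and $\bar c_e=(c(x)+c(x'))/2$.
The normal cones of $K$ at $x$ and $x'$ share a facet $F_e$, which is orthogonal to $u_e$.
Define
\[
\nu_e=\frac1{\|u_e\|}\int_{F_e}\rho~,
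\]
where the integral is with respect to surface measure.
The divergence theorem on the normal cone at a vertex $x$ shows that the derivative of $\Pr[x(\theta+s\zeta)=x]$ at $s=0$ is $\sum_{e=\{x,x'\}}\nu_e\,\zeta\cdot(x-x')$, for any fixed vector $\zeta$.
Thus, for every $\phi:S\to\reals$,
\begin{equation}
\label{eq:shift}
\frac{d}{ds}\Big|_{s=0}\E\phi(x(\theta+s\zeta))=\sum_e\nu_e\,(\zeta\cdot u_e)\big(\phi(x)-\phi(x')\big)~.
\end{equation}
If $\theta$ has an independent summand $g_0\zeta$ with $g_0\sim\N(0,1)$, the left-hand side equals $\E[g_0\phi(X)]$.
Apply this to the rows of $A$, and separately to the columns of $Q^{1/2}$, and sum.
For every $\Psi:S\to\reals^d$ we get
\begin{equation}
\label{eq:stein}
\E[g\cdot AX]=\sum_e\nu_e\|Au_e\|^2~,\qquad
\E[\xi\cdot\Psi(X)]=\sum_e\nu_e\,u_e^\top Q\big(\Psi(x)-\Psi(x')\big)~.
\end{equation}

\emph{Step 2: good edges have large total weight.}
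By the optimality of $X$,
\[
\E[\theta\cdot X]\ge\E[\theta\cdot Y]\ge3\lambda-\tfrac32\lambda~.
\]
Also $\E[\xi\cdot X]\le\omega(S,Q)\le1$, so $\E[\theta\cdot X]\le\E[g\cdot AX]+1-\lambda\E c(X)$.
With \eqref{eq:stein}, these give
\begin{equation}
\label{eq:wide}
\sum_e\nu_e\|Au_e\|^2\ge\tfrac32\lambda-1+\lambda\E c(X)~.
\end{equation}

Next take $\Psi(x)=(1+c(x))x$, for which
\[
u_e^\top Q\big(\Psi(x)-\Psi(x')\big)=(1+\bar c_e)\|u_e\|_Q^2+\tfrac12(\gamma\cdot u_e)\big(\|x\|_Q^2-\|x'\|_Q^2\big)~.
\]
By \eqref{eq:stein} and \eqref{eq:shift},
\begin{equation}
\label{eq:weighted}
\sum_e\nu_e(1+\bar c_e)\|u_e\|_Q^2=\E[\xi\cdot X]+\E[c(X)\,\xi\cdot X]-\frac12\,\frac{d}{ds}\Big|_{s=0}\E\|x(\theta+s\gamma)\|_Q^2~.
\end{equation}
The first term on the right is at most $1$.
For the second, $h=\max_{x\in S}\xi\cdot x$ has mean at most $1$ and is a $3$-Lipschitz function of a standard Gaussian vector.
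Gaussian concentration gives
\[
\E(h-\lambda)_+\le\int_{\lambda-1}^\infty e^{-s^2/18}ds\le4e^{-(\lambda-1)^2/18}=\frac4T\le\epsilon~.
\]
Since $0\le c\le1/\epsilon$, the second term is at most $\lambda\E c(X)+1$.
For the third, let $J(a)=\E\|x(A^\top g+\xi-a\gamma)\|_Q^2$, a continuous function with values in $[0,9]$.
Then
\[
\E\|x(\theta+s\gamma)\|_Q^2=\frac1\lambda\int_{\lambda-s}^{2\lambda-s}J(a)\,da~,
\]
so the third term is at most $9/(2\lambda)\le1$.
In total, \eqref{eq:weighted} is at most $3+\lambda\E c(X)$.
We subtract this from \eqref{eq:wide}, and the terms $\lambda\E c(X)$ cancel.
Edges that are not good contribute nonpositively to the difference, so
\begin{equation}
\label{eq:mass}
\sum_{e\text{ good}}\nu_e\|Au_e\|^2\ge\tfrac32\lambda-4\ge1~.
\end{equation}
In particular, a good pair exists.

\emph{Step 3: sampling a good edge.}
For each row $\zeta$ of $A$, maximize and minimize $\zeta\cdot x$ over $S$.
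If the two values differ by at least $R=3\sqrt{2/\epsilon}$, the two optimizers form a good pair by \eqref{eq:diam}.
Assume from now on that this happens for no row.

A trial draws $\theta$ and a uniformly random row $\zeta$, and considers the nondecreasing step function
\[
\chi(s)=\zeta\cdot x(\theta+s\zeta)~,\qquad s\in[-1,1]~.
\]
Almost surely the segment $\theta+[-1,1]\zeta$ avoids all faces of the normal cones that have codimension at least two.
Each jump of $\chi$ then corresponds to crossing one facet $F_e$, and has height $|\zeta\cdot u_e|$.
If $\chi$ is constant the trial fails.
Otherwise it draws a uniform level in $[\chi(-1),\chi(1)]$ and returns the edge whose jump covers that level.

Since $\zeta\zeta^\top\preceq\Gamma$, every Gaussian density with covariance $\Gamma$, and hence $\rho$, satisfies
\[
\rho(y+s\zeta)+\rho(y-s\zeta)\ge2e^{-s^2/2}\rho(y)\ge\rho(y)\qquad\text{for }|s|\le1~.
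\]
Given $\zeta$, the segment therefore crosses $F_e$ with probability
\[
\frac{|\zeta\cdot u_e|}{\|u_e\|}\int_{F_e}\int_{-1}^1\rho(y+s\zeta)\,ds\,dy\ge\nu_e|\zeta\cdot u_e|~.
\]
When it does, $e$ is returned with probability at least $|\zeta\cdot u_e|/R$.
Averaging over the rows and using \eqref{eq:mass}, a trial returns a good edge with probability at least $1/(dR)$.

\emph{Step 4: precision.}
We locate the jump by bisection on $s$, at one oracle call per step.
Once the interval contains a single jump, the oracle's answers at its two ends are the endpoints of the edge.
It remains to show that the jumps are well separated.

The jump of an edge with direction $u$ occurs at $s=-(\theta\cdot u)/(\zeta\cdot u)$, so distinct jumps come from nonparallel $u,u'\in S-S$.
The difference of their locations is a linear function of $\theta$ whose gradient has norm at least $|\sin\angle(u,u')|/\|\zeta\|$.
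The sine is at least $2^{-\poly}$, because $u,u'$ are multiples of integer vectors with $O(b)$-bit entries.
Moreover $\|\zeta\|\le2^{\poly}$, because $\zeta\cdot x$ varies by less than $R$ on $K$, which contains a ball of radius $2^{-\poly}$.
As $Q\succeq I/2$, the difference has density at most $2^{\poly}$.
A union bound over the at most $|S|^4\le2^{\poly}$ choices of $u,u'$ shows that all jumps are $2^{-\poly}$ apart, except with probability $1/(2dR)$.

With polynomially many bisection steps, a trial thus succeeds with probability at least $1/(2dR)$.
Condition \eqref{eq:good} can be checked directly, so $O(dR\log(2/\delta))$ trials suffice.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:comb}}
\label{sec:lower}

\begin{proof}
We use the multitask problem: the coordinates form $k$ blocks of size $n=d/k$, and an action selects one coordinate per block.
It suffices to treat a deterministic learner against a random environment.
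Let $\sigma^2=1/(32\log(32dT))$ and $\Delta=\sigma\sqrt{d/(16T)}\le1/4$.
Independently in each block, mark a uniformly random coordinate with probability $1/2$, and mark none otherwise.
Let $y$ be the indicator of the marks.
We first analyze the unbounded losses
\[
\ell_t=\tfrac12\mathbf 1-\Delta y+Z_t~,\qquad Z_t\sim\N(0,\sigma^2I)\text{ independently}~.
\]
Define $T_i=\sum_t(x_t(i)+x_t'(i))/2$ and $U=\Delta\sum_iy(i)(T-T_i)\in[0,\Delta kT]$.

Let $\Pr_i$ and $\Pr_{-i}$ denote conditioning on $i$ being marked, and on its block having no mark, respectively.
The feedback in round $t$ is equivalent to $\Pi_t\ell_t$, where $\Pi_t$ is the orthogonal projection onto the span of $x_t$ and $x_t'$.
By the chain rule, the divergence between the two joint laws of the feedback and the marks in the other blocks is
\[
D_{\mathrm{KL}}(\Pr_{-i}\,\|\,\Pr_i)=\frac{\Delta^2}{2\sigma^2}\,\E_{-i}\sum_t\Pi_t(i,i)\le\frac{\Delta^2}{\sigma^2}\,\E\sum_t\Pi_t(i,i)~.
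\]
As $\tr\Pi_t\le2$, the average of these divergences over $i$ is at most $2\Delta^2T/(\sigma^2d)=1/8$.
The average of $\E_{-i}T_i$ over each block is $T/n\le T/2$.
The inequalities of Pinsker and Jensen give $\frac1d\sum_i\E_iT_i\le3T/4$, and so
\[
\E U=\frac\Delta{2n}\sum_i(T-\E_iT_i)\ge\frac{\Delta kT}8~.
\]

Now clip every coordinate of every $Z_t$ to $[-1/4,1/4]$, which puts the losses in $[0,1]^d$.
This changes the game with probability at most $2dTe^{-1/(32\sigma^2)}=1/16$, so afterwards $\E U\ge\Delta kT/16$.
The clipped noise is centered, so the expected regret relative to an action containing all the marks equals $\E U\ge\sigma k\sqrt{dT}/64$.
\end{proof}

The embedding of the multitask problem into a layered graph by \citet{chk} preserves the loss of every action, so the same rate is a lower bound for two-point routing.

\subsection{Proof of Proposition~\ref{prop:gap}}

We embed threshold functions, which are known to be harder to learn online than from i.i.d.\ data \citep{bps}, in low dimension.

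\begin{proof}
Let $n=2^D$, and index coordinates by the dyadic subintervals of $\{1,\ldots,n\}$.
Let $a_i$ indicate the intervals that contain $i$, and let $y_j$ indicate a partition of $\{1,\ldots,j\}$ into at most $D+1$ of them.
Then $a_i\cdot y_j=\mathbf 1[i\le j]$, and all these vectors have norm at most $\sqrt{D+1}$.
By the Johnson--Lindenstrauss lemma there is a linear map $P$ into dimension $d=\Theta(D^4)$, $d\ge D$, with
\[
\big|Pa_i\cdot Py_j-\mathbf 1[i\le j]\big|\le\frac1{4\sqrt D}\qquad\text{for all }i,j~.
\]
Take $S=\{Py_j\}_j$ and $\cL=\{\pm Pa_i\}_i$.
For $Q\in\cQ$, the process $j\mapsto\xi\cdot Py_j$ is a Brownian motion sampled at times in $[0,1]$, plus $n$ centered Gaussians of variance at most $1/(16D)$.
Hence $\kappa(S,\cL)\le1+\sqrt{2\log n}/(4\sqrt D)\le2$.

The adversary keeps an interval of candidates $j$, initially $\{1,\ldots,n\}$, and plays $D$ phases of at least $\lfloor T/D\rfloor$ rounds each.
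In a phase it plays $Pa_i$ with independent uniform signs, where $i$ is the first element of the upper half of the interval.
It then keeps the lower half if the sum $W$ of the signs is nonnegative, and the upper half otherwise.
The last remaining candidate loses at most $W/2-|W|/4$ in each phase, while every learner has expected loss zero.
Since $\E|W|=\Omega(\sqrt{T/D})$, the regret is $\Omega(\sqrt{DT})=\Omega(d^{1/8}\sqrt T)$.
\end{proof}

\section{Conclusion and open problems}

The factor $\sqrt k$ that correlated noise adds to the regret of combinatorial bandits can be removed with one extra evaluation per round, and this takes polynomial time whenever the offline problem does.
For general linear problems, two evaluations bring the adversarial regret within $\tO(\sqrt d)$ of what full information achieves on i.i.d.\ data.

Our algorithm nests a randomized search inside the ellipsoid method and is far from practical.
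It also needs $T\ge d^3$, or $T\ge4k^2d$ for combinatorial sets, to keep its loss estimates bounded.
Is there a simple oracle-based learner with the same guarantee for all $T\ge d$, or with a high-probability guarantee against adaptive environments?

We have also assumed that both actions are evaluated on exactly the same loss vector.
If each evaluation carries independent noise of its own, the edges of $\conv S$ may be too short to be informative, and the learner must look for more distant pairs.
Can an optimization oracle find those as well, and so give an efficient interpolation between the rates $k\sqrt{dT}$ and $k^{3/2}\sqrt{dT}$?

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2010)]{adx}
A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{COLT}, 2010.

\bibitem[Audibert et~al.(2014)]{abl}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.

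\bibitem[Bacchiocchi et~al.(2026)]{bcc}
F.~Bacchiocchi, T.~Cesari, and R.~Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

\bibitem[Ball(1988)]{ball}
K.~Ball. Logarithmically concave functions and sections of convex sets in $\reals^n$. \emph{Studia Mathematica}, 88, 1988.

\bibitem[Ben-David et~al.(2009)]{bps}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bubeck and Eldan(2015)]{be}
S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.

\bibitem[Cesa-Bianchi and Lugosi(2012)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi. Combinatorial bandits. \emph{Journal of Computer and System Sciences}, 78(5), 2012.

\bibitem[Chatterjee(2005)]{chatterjee}
S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

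\bibitem[Cohen et~al.(2017)Cohen, Hazan, and Koren]{chk}
A.~Cohen, T.~Hazan, and T.~Koren. Tight bounds for bandit combinatorial optimization. In \emph{COLT}, 2017.

\bibitem[Dani et~al.(2007)]{dhk}
V.~Dani, T.~P. Hayes, and S.~M. Kakade. The price of bandit information for online optimization. In \emph{NIPS}, 2007.

\bibitem[Duchi et~al.(2015)]{duchi}
J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Transactions on Information Theory}, 61(5), 2015.

\bibitem[Eldowa and Gaillard(2026)]{eg}
K.~Eldowa and P.~Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

\bibitem[Gouverneur et~al.(2024)]{gouverneur}
A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J. Oechtering, and M.~Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361, 2024.

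\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Guan(2024)]{guan}
Q.~Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

\bibitem[Hazan and Karnin(2016)]{hk}
E.~Hazan and Z.~Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Ito et~al.(2019a)]{ito19a}
S.~Ito, D.~Hatano, H.~Sumita, K.~Takemura, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi. Improved regret bounds for bandit combinatorial optimization. In \emph{NeurIPS}, 2019a.

\bibitem[Ito et~al.(2019b)]{ito19b}
S.~Ito, D.~Hatano, H.~Sumita, K.~Takemura, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. In \emph{NeurIPS}, 2019b.

\bibitem[Katz-Samuels et~al.(2020)]{ksjkj}
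J.~Katz-Samuels, L.~Jain, Z.~Karnin, and K.~Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. In \emph{NeurIPS}, 2020.

\bibitem[Klartag and Lehec(2025)]{kl}
B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 35,2025.

\bibitem[Lov\'asz and Vempala(2006)]{lv}
L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem[Maiti et~al.(2025)]{maiti}
A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

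\bibitem[Papadimitriou and Roughgarden(2008)]{pr}
C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

\bibitem[Shamir(2015)]{shamir15}
O.~Shamir. On the complexity of bandit linear optimization. In \emph{COLT}, 2015.

\bibitem[Shamir(2017)]{shamir17}
O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6, 1996.

\bibitem[Wagenmaker et~al.(2021)]{wkj}
A.~Wagenmaker, J.~Katz-Samuels, and K.~Jamieson. Experimental design for regret minimization in linear bandits. In \emph{AISTATS}, 2021.

\bibitem[Wei(2026)]{wei}
C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

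\bibitem[Zuo(2026)]{zuo}
S.~Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.

\end{thebibliography}

\end{document}
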